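# Stability and Zero Queueing When Multi-Server Jobs Choose Their Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multi-server job* occupies several servers at once throughout its service. The theory of such jobs takes their server needs as given, and shows that a large first-come-first-served cluster has vanishing queueing probability if the needs and the load grow slowly enough. In practice, the need is often set by a user whose job runs faster on more servers. We ask which needs and loads are possible when each user minimizes their own mean response time.

We consider $n$ divisible servers, Poisson arrivals, exponential service times, and users who neither see the queue nor pay for servers. For a broad class of speedup functions, we determine within a factor of 13 the supremum of the arrival rates that admit a stable equilibrium. Under Amdahl's law with fixed serial fraction $f$, this supremum is asymptotic to $\lambda_*=\sqrt{2n/(f(1-f))}$, although the cluster could serve any rate below $n$. Under the same law, at arrival rates $\log n\ll\lambda\le(1-\varepsilon)\lambda_*$, the smallest queueing probability of a stable equilibrium, pure or mixed, is asymptotic to $(\lambda/\lambda_*)^2$. We also determine which polynomial scaling regimes of Wang, Xie and Harchol-Balter contain an equilibrium under Amdahl's law. None of those in which they prove zero queueing does.

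## 1 Introduction

Large queueing systems can be heavily loaded and still make almost nobody wait. For the M/M/$n$ queue, Halfin and Whitt [9] identified how close to one the load may be before the *queueing probability*, the probability that an arrival must wait, stops vanishing. Wang, Xie and Harchol-Balter [13] extended this picture to multi-server jobs under first-come-first-served (FCFS) scheduling. Each job holds a number of servers, its *server need*, and a job at the head of the queue that does not fit blocks all later jobs. Suppose the load is $1-\beta n^{-\alpha}$ and the largest need is $\Theta(n^\gamma)$. They proved that the queueing probability $P_Q$ vanishes when $2\alpha+\gamma<1$. This property is called *zero queueing*.

In that theory, $\alpha$ and $\gamma$ are free parameters. But many parallel jobs can run on any number of servers, and their owners choose the number. A larger request shortens the service time and raises the load. Under FCFS it also costs its owner little, because the time to reach the head of the queue does not depend on the request. This suggests the following question:

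> *If jobs choose their own server needs, which scaling regimes can occur, and when are stability and zero queueing still possible?*

A simple example indicates the answer. Suppose jobs obey Amdahl's law [1], so that the mean service time on $m$ servers is $f+(1-f)/m$. Let all jobs request $m$ servers, where $m$ divides $n$, and let the system be nearly saturated at arrival rate $\lambda$. Then a block of $m$ servers is freed about every $1/\lambda$ time units. A job that requests $2m$ servers waits for one more block, and saves $(1-f)/(2m)$ in service time. To deter this, we need roughly $m\ge(1-f)\lambda/2$. Stability requires $\lambda fm<n$. The two conditions are compatible only up to about

$$\lambda_*=\sqrt{\frac{2n}{f(1-f)}}.\tag{1}$$

The example covers only identical requests. Jobs may also randomize, and a mixture of needs might deter large requests better, since it packs the servers irregularly. Our main result is that, asymptotically, no mixture does better.

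### Our results

We assume Poisson arrivals and exponential service times, with mean one on a single server. Needs are real numbers in $[1,n]$. Jobs do not observe the system, and they minimize their mean response times. The *equilibrium capacity* $\Lambda$ is the supremum of the arrival rates at which a stable equilibrium exists. If every job used one server, every rate below $n$ would be stable.

**Stability result.** Under a regularity assumption on the speedup function (Assumption 1), Theorem 1 gives an explicit quantity $\Lambda_0$ with $\Lambda_0\le\Lambda\le13\Lambda_0$ for every $n$. Three examples follow.

| Speedup on $m$ servers | Equilibrium capacity |
|---|---|
| Amdahl's law, $0<f<1$ | $\Theta(\sqrt n)$ |
| $m^\eta$, $0<\eta<1$ | $\Theta(n^\eta)$ |
| $1+\ln m$ | $\Theta(\log^2n)$ |

For power laws, the best equilibrium therefore gains only a constant factor over running one job at a time on the whole cluster.

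**Queueing probability.** For Amdahl's law we obtain sharp constants. If $\lambda/\log n\to\infty$, Theorem 2 shows that every stable equilibrium satisfies

$$P_Q\ge(1-o(1))\,(\lambda/\lambda_*)^2.$$

Some equilibrium attains this bound whenever $\limsup\lambda/\lambda_*<1$. Hence $\Lambda\sim\lambda_*$. Moreover, among these arrival rates, zero queueing is possible in equilibrium exactly when $\lambda=o(\sqrt n)$. For $n=65536$ and $f=0.1$, formula (1) gives $\lambda_*\approx1207$, less than two percent of the rate the cluster could serve. The upper bound $O(\sqrt n)$ persists when only a fixed positive fraction of the jobs is selfish (Proposition 4).

**Scaling regimes.** Under Amdahl's law, Theorem 3 shows that the regime $(\alpha,\gamma)$ contains stable equilibria if and only if

$$\gamma\ge\tfrac12\qquad\text{and}\qquad2\alpha+\gamma\ge1.$$

The zero-queueing equilibria of Theorem 2 lie within logarithmic factors of the critical line $2\alpha+\gamma=1$.

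All the impossibility results also hold when needs must be integers. The existence results use needs of the form $n/j$, and we do not prove them for integer needs at every $n$ (Remark 1).

### Technical challenges and our approach

An equilibrium may be an arbitrary distribution of needs, for which no formula for the stationary distribution is known. The equilibrium condition involves *differences* between the waiting times of different needs, and Theorem 2 requires these differences with the correct constant.

We test an equilibrium against a deviation drawn from the equilibrium itself: a job adds to its request the need of an independent job. The enlarged job behaves almost like two consecutive ordinary jobs. Its extra wait is therefore close to the time for which one ordinary job blocks the system, and that time has mean exactly $P_Q/\lambda$. The comparison fails when the first of the two jobs finishes before the second fits. A level-crossing argument shows that the resulting error is negligible.

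## 2 Related Works

**Multi-server job models.** Wang, Xie and Harchol-Balter [13] introduced the joint scaling regimes studied here. They also proved stability whenever the load is below $1-m_{\max}/n$, where $m_{\max}$ is the largest need. Hong and Wang [11] sharpened the queueing probability bound and found the order of the mean waiting time in heavy traffic. Their FCFS bounds are the same for all classes, so they do not resolve the differences on which incentives depend. Exact stability conditions are studied in [3, 7], and zero waiting under a partitioning policy in [2]. In all these works the needs are exogenous.

**Choosing the level of parallelism.** Berg, Dorsman and Harchol-Balter [4] study jobs with speedup functions, and propose that the system, rather than the programmer, choose the number of cores. Li, Harchol-Balter and Berg [12] continue this work on centralized allocation. Our results quantify what can be lost when the choice is left to users. The closest study of that situation known to us is by Cirne and Berman [5], who simulate a supercomputer whose jobs select their own requests.

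**Strategic queueing.** We use the standard equilibrium notion for unobservable queues [6, 10]. The externality is also familiar: Ha [8] studies customers who choose their own service requirements, and prices that coordinate them. To our knowledge, the equilibrium capacity and equilibrium queueing probability of the multi-server job model have not been analyzed.

## 3 Model

There are $n\ge2$ servers, treated as a divisible resource. Jobs arrive as a Poisson process of rate $\lambda$. A job with need $m\in[1,n]$ holds $m$ servers for an exponential time with mean $d(m)>0$, so its speedup is $1/d(m)$. A job starts as soon as it has arrived, all earlier jobs have started, and enough servers are idle. The time saved by doubling a request is

$$\Delta(m)=d(m)-d(2m),\qquad1\le m\le n/2.$$

**Assumption 1.** The function $d$ is nonincreasing and convex, with $d(1)=1$. The work $m\,d(m)$ is nondecreasing, and $\Delta$ is nonincreasing.

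All three examples in Section 1 satisfy this assumption. *Amdahl's law* means $d(m)=f+b/m$, where $f\in(0,1)$ is fixed and $b=1-f$. In that case $\Delta(m)=b/(2m)$.

A *profile* is a probability distribution on $[1,n]$ from which jobs draw their needs independently. We write $M$ for a generic need and $m_{\max}$ for its essential supremum. A profile supported on $K$ integers gives a $K$-class system as in [13]. The *load* is

$$\rho=\frac{\lambda}{n}\,\mathbb E[M\,d(M)].$$

A profile is *stable* if the empty state has finite mean recurrence time. In that case the mean number of busy servers is $\rho n$ by Little's law, so $\rho\le1$. We let $P_Q$ be the steady-state probability that an arrival cannot start at once.

Suppose a tagged job with need $x$ arrives at a stable system in steady state. Its response time has three parts: the time to reach the head of the queue, the time spent at the head, and the service time. The first part does not depend on $x$. Let $h(x)$ be the mean of the second part. A stable profile is an *equilibrium* if

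$$h(M)+d(M)\le h(x)+d(x)\quad\text{for all }x\in[1,n],\quad\text{almost surely}.\tag{2}$$

Let $\Lambda$ be the supremum of the rates $\lambda$ for which a stable equilibrium exists. In asymptotic statements $n\to\infty$, and we suppress the dependence on $n$.

## 4 Main Results

Let $J$ be the largest $j\in\{2,\dots,n\}$ such that

$$(j-1)\,\Delta(n/j)<d(n/j).$$

The value $j=2$ always qualifies. Put $\Lambda_0=J/d(n/J)$.

**Theorem 1 (Equilibrium Capacity).** *Under Assumption 1, for every $n\ge2$,*

$$\Lambda_0\le\Lambda\le13\,\Lambda_0.$$

For Amdahl's law, the condition defining $J$ reads $j(j-3)<2fn/b$. For power laws $J$ is bounded, and for logarithmic speedup $J=\Theta(\log n)$. This gives the table in Section 1.

**Theorem 2 (Equilibrium Queueing Probability).** *Assume Amdahl's law, define $\lambda_*$ by (1), and suppose that $\lambda/\log n\to\infty$.*

*(a) Every sequence of stable equilibria satisfies $P_Q\ge(1-o(1))(\lambda/\lambda_*)^2$.*

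*(b) If $\limsup\lambda/\lambda_*<1$, then for all large $n$ there is a stable equilibrium in which all jobs have the same need and $P_Q=(1+o(1))(\lambda/\lambda_*)^2$.*

*Consequently, $\Lambda/\lambda_*\to1$.*

**Theorem 3 (Equilibrium Scaling Regimes).** *Assume Amdahl's law.*

*(a) If $\lambda/\log n\to\infty$, then every sequence of stable equilibria satisfies $1-\rho\le3\sqrt{m_{\max}\ln n/n}$ for all large $n$.*

*(b) Fix $\alpha\ge0$, $\beta\in(0,1)$ and $\gamma\in[0,1]$. There exist arrival rates and stable equilibria, for all large $n$, with $\rho=1-\beta n^{-\alpha}$ and $m_{\max}=\Theta(n^\gamma)$ if and only if $\gamma\ge1/2$ and $2\alpha+\gamma\ge1$.*

**Proposition 4 (A Selfish Minority).** *Fix finitely many job types. An arrival has type $i$ with probability $q_i>0$, and then has mean service time $f_i+b_i/m$ on $m$ servers, where $f_i>0$ and $b_i\ge0$. Each type has its own profile. Suppose that $b_1>0$ and that type 1 satisfies (2), while the other profiles are arbitrary. If the system is stable, then $\lambda\le C\sqrt n$, where $C$ depends only on the $q_i,f_i,b_i$.*

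**Remark 1 (Integer needs).** Our impossibility proofs use (2) only when $x$ is a need in use or a sum of two such needs. They therefore apply unchanged if only integer requests are allowed. The equilibria we construct have need $n/j$, and remain equilibria of the integer game when $j$ divides $n$. Taking $n=j\lceil bj/(2f)\rceil$ in Lemma 4 below, with load close to one, shows that the constant in (1) is also attained in the integer game along this sequence.

## 5 Proofs for Stability and Queueing Probability

Section 5.1 sets up notation, Section 5.2 explains the argument, and Section 5.3 contains the proofs.

### 5.1 Preliminaries

Fix a stable system. It regenerates whenever it empties, so long-run averages over jobs and over time equal steady-state expectations. Number the jobs in arrival order, with job $0$ a typical job. Job $k$ has arrival time $A_k$, need $M_k$, service time $S_k$ and start time $\sigma_k$.

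For $0\le x\le n$, let $T(x)$ be the first time $t\ge\max\{A_0,\sigma_{-1}\}$ at which the jobs $k<0$ hold at most $n-x$ servers. The function $T(\cdot)$ is independent of $(M_0,S_0,M_1)$, and $\sigma_0=T(M_0)$. Since Poisson arrivals see time averages (PASTA [14]),

$$h(x)=\mathbb E[T(x)-T(0)].$$

The *next job* at time $t$ is the earliest job that has not started, **whether or not it has arrived**. The system is *blocked* if the need of the next job exceeds the number of idle servers. A nonempty queue implies that the system is blocked.

We also use the usual infinite-server comparison:

$$\text{if the queue is empty at time }t,\text{ every job with }A_k\le t<A_k+S_k\text{ is in service.}\tag{3}$$

Indeed, such a job has started and cannot have finished. In steady state, the needs of the jobs with $A_k\le t<A_k+S_k$ form a Poisson point process with intensity $\lambda\,d(m)\,\mathbb P(M\in\mathrm dm)$.

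Finally, let $N$ be the stationary number of jobs in an M/M/$j$ queue with offered load $a<j$. The Erlang delay probability $C(j,a)=\mathbb P(N\ge j)$ is increasing in $a$. The stationary distribution gives

$$\mathbb P(N\ge j-1)=\frac ja\,C(j,a),\tag{4}$$

$$\frac1{C(j+1,a)}=\frac{j+1}{a}+\frac{j(j+1-a)}{a(j-a)}\left(\frac1{C(j,a)}-1\right).\tag{5}$$

To check (5), set $I_j=\frac{j!}{a^j}\sum_{i\le j}\frac{a^i}{i!}$, and use $1/C(j,a)-1=\frac{j-a}{a}I_{j-1}$ and $I_j=1+\frac jaI_{j-1}$.

Halfin and Whitt [9, Proposition 1] proved that if $j\to\infty$ and $(j-a)/\sqrt j\to z\in(0,\infty)$, then

$$C(j,a)\to\bigl[1+\sqrt{2\pi}\,z\,\Phi(z)\,e^{z^2/2}\bigr]^{-1},\tag{6}$$

where $\Phi$ is the standard normal distribution function. By monotonicity in $a$, it follows that $C(j,a)\to1$ if $j-a=o(\sqrt j)$.

### 5.2 Our approach

Fix a level $L\le n/4$ and let $\mathcal E=\{M_0\le L,\ M_1\le L\}$. The central quantity is

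$$D_L=\mathbb E\bigl[h(M_0+M_1)-h(M_0);\ \mathcal E\bigr],$$

the mean extra wait of a job that also requests the servers of an independent job. Lemma 2 bounds $D_L$ from above in terms of $P_Q/\lambda$, in any stable system. Lemma 3 bounds it from below in an equilibrium. Comparing the two gives the impossibility results.

For the sharp constant, we must isolate the states in which a few very wide jobs fill the cluster. Give a job with need $m$ the *weight* $\min\{m,L\}/L$, and let $U$ be the total weight in service. Define the steady-state event

$$\mathcal B_u=\{\text{the system is blocked, the next job has need at most }L,\text{ and }U\le u\}.$$

Lemma 5 shows that this event accounts for a vanishing share of the blocked time.

### 5.3 Proofs

#### The cost and the gain of a larger request

Lemmas 1 and 2 do not use (2). They hold whenever the pairs (need, mean service time) are i.i.d., even if the second is not a function of the first.

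**Lemma 1.** *Let $H$ be the amount of time in $[\sigma_0,\sigma_1)$ during which the system is blocked. Then $\lambda\,\mathbb E[H]=P_Q$, and $\mathbb E[h(M)]\le1/\lambda$.*

*Proof.* The intervals $[\sigma_k,\sigma_{k+1})$ partition time, and jobs start at long-run rate $\lambda$. Hence $\lambda\mathbb E[H]$ is the steady-state probability of being blocked.

When the queue is empty, the next job has not yet arrived, so its need is independent of the jobs present. The probability of being blocked is therefore the probability that the queue is nonempty, or that it is empty and an independent need does not fit. By PASTA this equals $P_Q$.

Finally, the system is blocked whenever job 1 is at the head of the queue. Thus $\mathbb E[h(M)]\le\mathbb E[H]\le1/\lambda$. ∎

**Lemma 2.** *Let $L\le n/4$. Suppose that all mean service times are at most $\overline d$, and that those of jobs with need at most $L$ are at least $\underline d$. Then*

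$$\lambda D_L\le\Bigl(1+1.7\,\overline d/\underline d\Bigr)P_Q.\tag{7}$$

*Moreover, for every $u>2$,*

$$\lambda D_L\le P_Q+\frac{2\overline d}{\underline d}\left(\frac{P_Q}{u-2}+\mathbb P(\mathcal B_u)\right).\tag{8}$$

*Proof.* On $\mathcal E$, let $G=T(M_0+M_1)-T(M_0)$. By independence, $D_L=\mathbb E[G;\mathcal E]$.

Consider a time $\sigma_0+t$ with $0\le t<\min\{G,S_0\}$. The jobs $k<0$ hold more than $n-M_0-M_1$ servers, and job 0 holds $M_0$. So job 1 does not fit, and the system is blocked. Thus $\min\{G,S_0\}\le H$, and Lemma 1 gives

$$\lambda\,\mathbb E[\min\{G,S_0\};\mathcal E]\le P_Q.\tag{9}$$

It remains to bound $\mathbb E[(G-S_0)^+;\mathcal E]$. On $\{G>t\}$, let $r(t)$ be the conditional mean of $G-t$, given $M_0$, $M_1$ and the history of the jobs $k<0$ up to time $\sigma_0+t$. Given the need and mean service time of job 0, the variable $S_0$ is exponential and independent of that history and of $G$. On $\mathcal E$ its density is at most $1/\underline d$ times its survival function. Integrating over $S_0$ therefore gives

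$$\mathbb E[(G-S_0)^+;\mathcal E]\le\frac1{\underline d}\,\mathbb E\left[\int_0^{\min\{G,S_0\}}r(t)\,\mathrm dt;\ \mathcal E\right].\tag{10}$$

We bound $r(t)$ in two ways. All jobs $k<0$ have started by time $\sigma_0$. Those still in service have independent exponential remaining times, with means at most $\overline d$.

*First bound.* Since $M_0+M_1\le n/2$, it is enough to wait until these jobs hold at most $n/2$ servers. By Markov's inequality, this takes longer than $s$ with probability at most $2e^{-s/\overline d}$. Hence

$$r(t)\le\int_0^\infty\min\{1,2e^{-s/\overline d}\}\,\mathrm ds=(1+\ln2)\,\overline d<1.7\,\overline d.$$

Together with (9) and (10), this proves (7).

*Second bound.* Suppose that $t<\min\{G,S_0\}$ and that $U>u$ at time $\sigma_0+t$. The jobs $k<0$ then have total weight above $u-1$, and they hold at most $n-M_0$ servers. It is enough for them to release $L$ servers, and this has happened once they have released weight 1. Until then their remaining weight exceeds $u-2$, so weight is released at mean rate at least $(u-2)/\overline d$. The weight released by that stopping time is less than 2. Optional stopping gives

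$$r(t)\le\frac{2\overline d}{u-2}.$$

At every time counted in (10), the system is blocked and the next job has need at most $L$. So either the second bound applies, or $\mathcal B_u$ holds and we use the first. Converting job averages to time averages as in Lemma 1, we get

$$\lambda\,\mathbb E[(G-S_0)^+;\mathcal E]\le\frac{\overline d}{\underline d}\left(\frac{2P_Q}{u-2}+1.7\,\mathbb P(\mathcal B_u)\right).$$

Adding (9) proves (8). ∎

**Lemma 3.** *In a stable equilibrium, for $L\le n/4$,*

$$D_L\ge\mathbb P(M\le L)\;\mathbb E[\Delta(M);\,M\le L].$$

*Proof.* By (2) and the convexity of $d$, on $\mathcal E$ we have

$$h(M_0+M_1)-h(M_0)\ge d(M_0)-d(M_0+M_1)\ge d(M_0)-\tfrac12d(2M_0)-\tfrac12d(2M_1).$$

The needs $M_0$ and $M_1$ are i.i.d., and $\mathcal E$ is symmetric in them. So the right-hand side has expectation $\mathbb E[\Delta(M_0);\mathcal E]$ on $\mathcal E$, which is the stated bound. ∎

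#### Equilibria with identical requests

Call the profile in which all jobs request $n/j$ servers the *$j$-slot profile*. It turns the system into an M/M/$j$ queue with offered load $\lambda d(n/j)$. A stable 1-slot profile is always an equilibrium, because $h$ is then constant on $[1,n]$.

**Lemma 4.** *Let $2\le j\le n$, $m=n/j$ and $\lambda d(m)<j$. The $j$-slot profile is an equilibrium if and only if*

$$\mathbb P(N\ge j-1)\ \ge\ t_j:=\frac{(j-1)\Delta(m)}{d(m)},\tag{11}$$

*where $N$ is the stationary number of jobs in the system.*

*Proof.* Every request in $((i-1)m,im]$ must wait for $i$ free slots, and $im$ is the best of these requests. So it suffices to compare multiples of $m$.

Suppose a tagged job finds $N$ jobs on arrival. When a first slot becomes available to it, $\min\{N,j-1\}$ other jobs are in service. No job starts while the tagged job waits. Therefore

$$h((i+1)m)-h(im)=\mathbb P(N\ge j-i)\,\frac{d(m)}{j-i},\qquad1\le i\le j-1.$$

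These increments increase with $i$. The savings $d(im)-d((i+1)m)$ are nonincreasing in $i$, by convexity. Hence no deviation is profitable if and only if the deviation to $2m$ is not, and this is (11). ∎

#### Proof of Theorem 1 (Equilibrium Capacity)

As $\lambda\uparrow\Lambda_0$, the $J$-slot profile is stable and $\mathbb P(N\ge J-1)\to1$. Since $t_J<1$, Lemma 4 gives $\Lambda\ge\Lambda_0$.

For the upper bound, take any stable equilibrium. If $J=n$, then $\lambda\le n=\Lambda_0$, because $m\,d(m)\ge1$. So assume $J<n$ and put $m_1=n/(J+1)$. Let $L$ be a median of $M$. Since $\rho\le1$ and work is nondecreasing,

$$\lambda\,L\,d(L)\le2n.\tag{12}$$

*Case 1: $L\ge m_1$.* By (12),

$$\lambda\le\frac{2n}{m_1d(m_1)}\le\frac{2(J+1)}{d(n/J)}\le3\Lambda_0.$$

*Case 2: $\lambda d(L)<8$.* Then $\lambda<8/d(n)$. Monotonicity of work gives $1/d(n)\le\Lambda_0$, so $\lambda\le8\Lambda_0$.

*Case 3: $L<m_1$ and $\lambda d(L)\ge8$.* Now (12) gives $L\le n/4$. Let $\overline d$ be the essential supremum of $d(M)$. Averaging (2) over $x$ drawn from the profile, and using $h\ge0$ and Lemma 1, we obtain

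$$\overline d\le\mathbb E[h(M)]+\mathbb E[d(M)]\le\frac1\lambda+\frac{\overline d+d(L)}2.$$

Thus $\overline d\le d(L)+2/\lambda\le\frac54d(L)$. Applying (7) with $\underline d=d(L)$ gives $\lambda D_L\le3.125$.

On the other hand, Lemma 3, the monotonicity of $\Delta$ and the maximality of $J$ give

$$D_L\ge\frac{\Delta(L)}4\ge\frac{\Delta(m_1)}4\ge\frac{d(m_1)}{4J}\ge\frac1{4\Lambda_0}.$$

Hence $\lambda\le12.5\,\Lambda_0$. ∎

#### Proof of Theorem 2 (Equilibrium Queueing Probability)

The proof uses Lemmas 5 and 6, which are stated and proved at the end of this section.

*Part (a).* Put $\bar m=n/(f\lambda)$. Since $\rho\le1$, we have $\mathbb E[M]\le\bar m$. Fix $\omega>1$ and take $L=\omega\bar m$. Then $L=o(n)$, and $\mathbb P(M\le L)\ge1-1/\omega$ by Markov's inequality.

Let $\hat m=\mathbb E[M;M\le L]\le\bar m$. The Cauchy–Schwarz inequality gives $\mathbb E[1/M;M\le L]\ge\mathbb P(M\le L)^2/\hat m$. Since $\lambda b/(2\bar m)=(\lambda/\lambda_*)^2$, Lemma 3 yields

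$$\lambda D_L\ge\Bigl(1-\frac1\omega\Bigr)^3\,\frac{\bar m}{\hat m}\,\Bigl(\frac\lambda{\lambda_*}\Bigr)^2.\tag{13}$$

We apply Lemma 2 with $\underline d=f$ and $\overline d=1$. Inequality (7) gives $\lambda D_L\le3P_Q/f$. Combined with (13), this has two consequences:

- $nP_Q\to\infty$;
- if $\hat m\le f\bar m/3$, then $P_Q\ge(1-1/\omega)^3(\lambda/\lambda_*)^2$.

Along the remaining values of $n$, the mean weight of a job is at least $\hat m/L\ge f/(3\omega)$. Lemma 5 then gives $\mathbb P(\mathcal B_u)=o(P_Q)$ for each fixed $u>2$. By (8) and (13),

$$\Bigl(1-\frac1\omega\Bigr)^3\Bigl(\frac\lambda{\lambda_*}\Bigr)^2\le\left(1+\frac2{f(u-2)}+o(1)\right)P_Q.$$

Let $n\to\infty$, then $u\to\infty$, and then $\omega\to\infty$. This proves (a).

*Part (b).* The $j$-slot profile has offered load $a_j=\lambda f+\lambda bj/n$, and here $\lambda b/n\to0$. Whenever $j\sim\lambda f$, the threshold in (11) satisfies

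$$t_j=\frac{b\,j(j-1)}{2n\,d(n/j)}\sim\Bigl(\frac\lambda{\lambda_*}\Bigr)^2.\tag{14}$$

In particular, $\limsup t_j<1$ for such $j$.

Let $j_0$ be the least $j$ with $a_j<j$. Then $j_0\sim\lambda f$ and $j_0-a_{j_0}\le1$, so $C(j_0,a_{j_0})\to1$. Thus (11) holds at $j_0$ for large $n$. The profiles with $j\ge j_0$ are all stable.

Next fix $\delta>0$ and take $j=\lceil(1+\delta)\lambda f\rceil$. The load tends to $1/(1+\delta)$. By Lemma 6 and (4),

$$\mathbb P(N\ge j-1)\le e^{-\Omega(\lambda)}=o(1/n).$$

Since $nt_j\to\infty$, condition (11) fails at this $j$.

Now let $j$ be the least integer at least $j_0$ such that (11) fails at $j+1$. The $j$-slot profile is a stable equilibrium. Since $\delta$ was arbitrary, $j\sim\lambda f$. Writing $a=a_j\le a_{j+1}$, we have

$$C(j+1,a)\le C(j+1,a_{j+1})<t_{j+1}\sim(\lambda/\lambda_*)^2.$$

The left-hand side is bounded away from one, so $j-a\to\infty$ by the remark after (6). Also $j/a\to1$. Both coefficients in (5) therefore tend to one, and

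$$P_Q=C(j,a)\sim C(j+1,a)\le(1+o(1))(\lambda/\lambda_*)^2.$$

Part (a) supplies the matching lower bound.

Finally, (a) and $P_Q\le1$ give $\limsup\Lambda/\lambda_*\le1$, while (b) gives $\liminf\Lambda/\lambda_*\ge1$. ∎

#### Lemmas 5 and 6

Neither lemma assumes an equilibrium.

**Lemma 5.** *Assume Amdahl's law, and consider stable profiles with $\lambda/\log n\to\infty$. Suppose that $L=o(n)$, that $\mathbb E[M]\le L$, and that the mean weight of a job is at least a constant $\kappa>0$. Then, for every fixed $u\ge1$,*

$$\mathbb P(\mathcal B_u)=o(P_Q+1/n).$$

*Proof.* Fix $v>u$. Let $\nu$ be the long-run rate of upcrossings of $U$ from $[0,u]$ to $[v,\infty)$. We bound $\nu$ from both sides. Note that all service rates lie in $[1,1/f]$.

**Step 1: $\nu\ge\frac12\mathbb P(\mathcal B_u)$ for large $n$.** On $\mathcal B_u$, more than $n-L$ servers are busy. Jobs with need at most $L$ hold at most $uL$ of them, and at most $u$ other jobs are in service. For large $n$, the widest job therefore holds at least $n/(2u)$ servers. Call its departure from a state in $\mathcal B_u$ a *trigger*, breaking ties by age. Triggers occur at rate at least $\mathbb P(\mathcal B_u)$.

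Consider the history that records the jobs in service, the queue length, and the need of the next job. At a trigger, the needs of the jobs behind the next job are i.i.d. and independent of this history. The service times of all unstarted jobs are also unrevealed.

Choose a constant $k$ so large that $k$ i.i.d. weights sum to at least $v$ with probability at least $3/4$. By Chebyshev's inequality, $k$ can be chosen depending only on $v$ and $\kappa$. Consider the next job and the $k$ jobs behind it. Call the trigger *successful* if:

1. the weights of the last $k$ of these jobs sum to at least $v$;
2. the needs of all $k+1$ jobs sum to at most $n/(2u)$;
3. each of their service times exceeds the time from the trigger until all of them have arrived, taken to be zero if all are already present.

Condition 2 fails with conditional probability at most $2u(k+1)L/n\to0$. Condition 3 fails with conditional probability at most $(k+1)^2/(f\lambda)\to0$. So for large $n$, each trigger succeeds with conditional probability at least $1/2$.

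After a successful trigger, all $k+1$ jobs fit in the released servers. Each starts at the trigger or on arrival, whichever is later. When the last one starts, all are still in service, so $U\ge v$. The system is not blocked in between, so no other trigger intervenes. Since $U\le u$ just before the trigger, each successful trigger produces its own upcrossing. This proves Step 1.

**Step 2: $\nu\ln(v/u)\le\frac2f\,\mathbb P(U\le v+1)$.** Let $\psi(x)=\ln\min\{\max\{x,u\},v\}$. Between two successive upcrossings, $\psi(U)$ falls by $\ln(v/u)$.

Only departures decrease $\psi(U)$. The departure of a job of weight $w\le1$ decreases it by at most $w/\max\{u,U-1\}$, and not at all if $U>v+1$. The total rate of decrease is therefore at most

$$\frac1f\cdot\frac{U}{\max\{u,U-1\}}\,\mathbb 1_{\{U\le v+1\}}\le\frac2f\,\mathbb 1_{\{U\le v+1\}}.$$

Taking long-run averages proves Step 2.

**Step 3: $\mathbb P(U\le v+1)\le P_Q+1/n$ for large $n$.** Let $U^\infty$ be the total weight of the jobs with $A_i\le t<A_i+S_i$. By (3), $U\ge U^\infty$ unless the queue is nonempty, which has probability at most $P_Q$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, the Poisson exponential formula gives

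$$\mathbb P(U^\infty\le v+1)\le e^{v+1}\,\mathbb E[e^{-U^\infty}]\le e^{v+1-\lambda f\kappa/2}=o(1/n).$$

Combining the three steps, for large $n$,

$$\mathbb P(\mathcal B_u)\le\frac4{f\ln(v/u)}\Bigl(P_Q+\frac1n\Bigr).$$

Since $v$ is arbitrary, the lemma follows. ∎

The last lemma is a tail bound of the kind obtained by Hong and Wang [11]. We include a proof because we need it for arbitrary profiles.

**Lemma 6.** *If a profile is stable and $\varepsilon:=1-\rho-m_{\max}/n>0$, then*

$$P_Q\le\exp\left(-\frac{n\varepsilon^2}{4m_{\max}}\right).$$

*Proof.* In steady state, let $B$ be the number of busy servers, and let $Y$ be the total need of the jobs with $A_k\le t<A_k+S_k$. Both have mean $\rho n$.

The event $\mathcal A=\{B>n-m_{\max}\}$ holds whenever the system is blocked. So $P_Q\le\mathbb P(\mathcal A)$, and (3) gives $B\ge Y$ outside $\mathcal A$. Since the means are equal,

$$\mathbb E[Y;\mathcal A]\ge\mathbb E[B;\mathcal A]\ge(n-m_{\max})\,\mathbb P(\mathcal A).$$

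Let $0<\theta\le1/m_{\max}$. We use Jensen's inequality conditionally on $\mathcal A$, and then $e^x-1\le x+x^2$ on $[0,1]$:

$$\mathbb P(\mathcal A)\,e^{\theta(n-m_{\max})}\le\mathbb E[e^{\theta Y}]=\exp\Bigl(\lambda\,\mathbb E\bigl[d(M)(e^{\theta M}-1)\bigr]\Bigr)\le e^{\rho n\theta+n\theta^2m_{\max}}.$$

Taking $\theta=\varepsilon/(2m_{\max})$ completes the proof. ∎

## 6 Proofs for Scaling Regimes and Selfish Minorities

### 6.1 Proof of Theorem 3

*Part (a).* By Theorem 2(a), $P_Q\ge1/n$ for large $n$. Lemma 6 then gives

$$1-\rho\le\frac{m_{\max}}n+2\sqrt{\frac{m_{\max}\ln n}n}\le3\sqrt{\frac{m_{\max}\ln n}n}.$$

If the $\varepsilon$ of Lemma 6 is not positive, the first inequality is immediate.

*Part (b), necessity.* There is nothing to prove if $\gamma=1$, so let $\gamma<1$. Since $d\le1$,

$$\lambda\ge\frac{\rho n}{m_{\max}}\ge\frac{(1-\beta)n}{m_{\max}}=\Omega(n^{1-\gamma}).$$

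In particular, $\lambda/\log n\to\infty$. Theorem 2 gives $\lambda=O(\sqrt n)$, so $\gamma\ge1/2$. Part (a) gives $n^{1-2\alpha-\gamma}=O(\log n)$, so $2\alpha+\gamma\ge1$.

*Part (b), sufficiency.* If $\gamma=1$, use the 1-slot profile with the required load. Otherwise take $j=\lceil cn^{1-\gamma}\rceil$ for a constant $c\in(0,1]$. Choose $\lambda$ so that the $j$-slot profile has load $1-\beta n^{-\alpha}$.

Since $2\alpha+\gamma\ge1$, we have $(1-\rho)\sqrt j\le\sqrt2$. By (6) and monotonicity, $\liminf\mathbb P(N\ge j-1)\ge c_0$ for an absolute constant $c_0>0$. Since $\gamma\ge1/2$, the formula for $t_j$ in (14) gives $\limsup t_j\le bc^2/(2f)$. For small $c$, condition (11) therefore holds for all large $n$. ∎

### 6.2 Proof of Proposition 4

Let $L$ be a median of the type 1 needs. Stability gives $\lambda q_1f_1L/2\le n$. We may assume $\lambda\ge8/(q_1f_1)$, and then $L\le n/4$.

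The integrand defining $D_L$ is nonnegative. We may therefore restrict it to the event that jobs 0 and 1 both have type 1 and need at most $L$. This event has probability at least $q_1^2/4$. On it, the argument of Lemma 3 gives

$$D_L\ge\frac{q_1^2}4\cdot\frac{b_1}{2L}\ge\frac{q_1^3b_1f_1\lambda}{16\,n}.$$

By (7), $\lambda D_L\le1+1.7\max_i(f_i+b_i)/\min_if_i$. Hence $\lambda^2\le C^2n$ for a constant $C$ of the stated kind. ∎

## 7 Conclusion and Future Work

We have studied the FCFS multi-server job model when jobs choose their own needs. A job that takes the servers of one more job pays only about $P_Q/\lambda$ in extra waiting, so the deterrent weakens as the arrival rate grows. Under Amdahl's law, this limits $n$ servers to an arrival rate of order $\sqrt n$, and excludes every polynomial regime with $2\alpha+\gamma<1$.

Several questions remain open.

1. With integer needs, is the equilibrium capacity asymptotic to $\lambda_*$ along all $n$? We have proved the upper bound for all $n$, and the lower bound only along a subsequence.
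2. Is the constant in (1) the same for non-exponential service times? Lemma 1 and inequality (9) do not use memorylessness, but our bound on the remaining term does.
3. How do prices, or indifference to small gains, change the threshold? This matters most under Amdahl's law, where doubling a request of order $\sqrt n$ saves only $O(n^{-1/2})$ time. Under a power law, doubling saves a fixed fraction of the service time.
4. A cap on requests restores stability if it is tuned to the arrival rate and the speedup function. Can a policy that knows neither, such as Smallest-Need-First [11], achieve an equilibrium capacity of order $n$?

## References

[1] G. M. Amdahl. Validity of the single processor approach to achieving large scale computing capabilities. *AFIPS Spring Joint Computer Conference*, 1967.

[2] J. Anselmi and J. Doncel. Balanced Splitting: A framework for achieving zero-wait in the multiserver-job model. arXiv:2409.18557, 2024.

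[3] F. Baccelli, D. Olliaro, M. Ajmone Marsan and A. Marin. The multiserver-job stochastic recurrence equation for cloud computing performance evaluation. arXiv:2601.20653, 2026.

[4] B. Berg, J.-P. Dorsman and M. Harchol-Balter. Towards optimality in parallel scheduling. arXiv:1707.07097, 2017.

[5] W. Cirne and F. Berman. When the herd is smart: Aggregate behavior in the selection of job request. *IEEE Transactions on Parallel and Distributed Systems* 14, 2003.

[6] N. M. Edelson and D. K. Hildebrand. Congestion tolls for Poisson queuing processes. *Econometrica* 43, 1975.

[7] I. Grosof, M. Harchol-Balter and A. Scheller-Wolf. Stability for two-class multiserver-job systems. arXiv:2010.00631, 2020.

[8] A. Y. Ha. Optimal pricing that coordinates queues with customer-chosen service requirements. *Management Science* 47, 2001.

[9] S. Halfin and W. Whitt. Heavy-traffic limits for queues with many exponential servers. *Operations Research* 29, 1981.

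[10] R. Hassin and M. Haviv. *To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.* Kluwer, 2003.

[11] Y. Hong and W. Wang. Sharp waiting-time bounds for multiserver jobs. *Stochastic Systems* 14, 2024. arXiv:2109.05343.

[12] Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

[13] W. Wang, Q. Xie and M. Harchol-Balter. Zero queueing for multi-server jobs. arXiv:2011.10521, 2020.

[14] R. W. Wolff. Poisson arrivals see time averages. *Operations Research* 30, 1982.
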